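# Mediation Analysis with Mendelian Randomization and Many Mediators: The Exact Minimax Exponent under Normal Genetic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization (MR) uses summary data from genome-wide association studies (GWAS) to split the effect of an exposure into a direct effect and a mediation effect. We determine how accurately this can be done when the number $K$ of mediators grows with the number $p$ of genetic instruments. Our model has independent instruments, normal genetic effects, known standard errors and a causal effect vector of bounded norm. The ratio $K/p$ has a finite limit, possibly zero, and all instrument strengths lie between known multiples of $\sqrt{pK}$. Over any open set of strength distributions $H$, the minimax error for both effects is $K^{-\omega/2+o(1)}$, where $\omega$ is the infimum over the set of an explicit harmonic measure $\omega(H)$. The value $\omega(H)=1$, which is the exponent available with one mediator, occurs exactly when $\lim p^{-1}\sum_k R_k^{-2}\le 1$, where the $R_k$ are the reliabilities of the genetic principal components. Beyond this threshold both effects remain estimable at a slower polynomial rate, even when mediators outnumber instruments. A single confidence interval is asymptotically valid over the whole model and attains the exponent without knowledge of $H$.

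## 1 Introduction

### 1.1 Background and contribution

How much of the effect of obesity on heart disease passes through modifiable traits? Lyu, Wu, Ma and Wang (2023) address such questions with their MAGIC estimator, which combines GWAS of an exposure, a mediator and an outcome. They show that correcting for instrument selection and measurement error gives valid inference on the direct and mediation effects. Their theory has one mediator, and their case study examines the candidate mediators one at a time.

When mediators share instruments, the effect transmitted by all of them together calls for a joint analysis. Metabolomic and proteomic GWAS supply hundreds or thousands of candidates. Each one adds a column of noisy associations, and eventually the noise in the estimated genetic covariance matrix is as large as the matrix itself. This happens when instrument strengths are of order $\sqrt{pK}$. We ask what can still be learned at that scale, without sparsity. All results are for the normal random-effects model in Assumptions 1–3 below.

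On the methodological side, we give a confidence interval computed by convex optimization. It treats the ridge-type estimates of the direct effect as noisy values of one analytic function, and extrapolates that function to the point where it equals the causal effect. Its coverage tends to one uniformly over the model. If the strengths have limiting distribution $H$, its length is at most $K^{-\omega(H)/2+o(1)}$ (Theorem 1).

On the theoretical side, our main result is that no procedure has a better exponent on any neighborhood of any $H$ (Theorem 2). This covers every rule for selecting, weighting or debiasing instruments, and it holds even without pleiotropy on the outcome. The proof combines integration by parts on the orthogonal group with a singular integral equation. It needs no explicit likelihood ratio, which is why it applies to every spectrum.

On the practical side, the two results locate a sharp threshold (Corollary 1). Below it, additional mediators cost nothing in rate and a closed-form estimator suffices (Proposition 1). Above it, every method loses a power of $K$.

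### 1.2 Existing literature

Two-step and multivariable MR are the usual tools for mediation (Carter et al., 2021). For one exposure and many weak instruments, Ye, Shao and Kang (2021) and Mikusheva and Sun (2022) show that the relevant quantity is total strength divided by $\sqrt p$. Yang, Lorincz-Comi and Zhu (2023) and Wu, Kang and Ye (2024) prove asymptotic normality for debiased multivariable MR with a fixed number of traits. Lahiry, Mukherjee and Sur (2026) study high-dimensional linear mediation models in a regression setting.

The closest earlier result that we know is due to Kong and Valiant (2018). They estimate unexplained variance in regression with an unknown covariance matrix by approximating its inverse with polynomials. Their upper and lower bounds concern a fixed accuracy, and do not give the exponent of a polynomial rate. Koltchinskii, Löffler and Nickl (2020) and Li, Cai, Poor and Chen (2021) treat linear functionals of eigenvectors that stand out from the noise.

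Several of our ingredients are known.

- The threshold is the condition for a spiked eigenvalue to separate from the bulk (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). Regions like the one defining $\omega$ appear in Biane (1997).
- Lemma 2 is a form of the anisotropic Marchenko–Pastur law (Knowles and Yin, 2017). When $K/p$ has a positive limit, Lemma 3 is a form of the result of Bai and Silverstein (1998). We prove both so as to include $K/p\to0$.
- Fitting a measure to resolvent values by convex optimization follows El Karoui (2008). Extrapolating away measurement error goes back to Cook and Stefanski (1994). The role of harmonic measure in analytic continuation is classical; see Trefethen (2020).
- Loop equations and their inversion are standard in random matrix theory (Johansson, 1998; Collins, Guionnet and Maurel-Segala, 2009). The overlap formula of Ledoit and Péché (2011) guided our choice of prior.

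What we add is the exact exponent, and in particular the lower bound for an arbitrary spectrum.

## 2 Method

### 2.1 Framework of mediation analysis with many mediators

Let $X$ be the exposure, $M\in\mathbb R^K$ the mediators and $Y$ the outcome. The associations of SNP $j=1,\dots,p$ with these traits satisfy the vector version of the equations of Lyu et al. (2023):

$$\beta_{M_j}=\tau_X\beta_{X_j}+\delta_j,\qquad \beta_{Y_j}=\theta\beta_{X_j}+\tau_Y^\top\beta_{M_j}+\alpha_j .$$

The targets are the direct effect $\theta$ and the joint mediation effect $\tau=\tau_X^\top\tau_Y$. Put

$$d=K+1,\qquad \rho=\sqrt{d/p},\qquad b_j=(\beta_{X_j},\beta_{M_j}^\top)^\top,\qquad \gamma=(\theta,\tau_Y^\top)^\top .$$

**Assumption 1 (Summary data).** We observe $\hat b_j\sim N(b_j,I_d)$ and $\hat\beta_{Y_j}\sim N(\beta_{Y_j},1)$. The estimation errors are mutually independent and independent of the true associations.

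This is the usual model after standardization, provided that each standard error is the product of a SNP factor and a trait factor. A known error correlation among mediators is removed by a linear change of mediator coordinates, which leaves $\theta$ and $\tau$ unchanged.

**Assumption 2 (Normal genetic effects and balanced pleiotropy).** The $b_j$ are independent $N(0,\rho S)$ vectors with $S$ unknown, and $\delta_j$ is independent of $\beta_{X_j}$. The $\alpha_j$ are independent of each other and of the $b_j$, with mean zero and variance at most one.

Thus $\tau_X=S_{MX}/S_{XX}$. The instrument strengths are the eigenvalues of $E\sum_j b_jb_j^\top=\sqrt{pd}\,S$.

Let $\hat B$ be the $p\times d$ matrix with rows $\hat b_j^\top$, and let $\hat y=(\hat\beta_{Y_j})_{j\le p}$. Define

$$\Gamma=I+\rho S,\qquad \hat\Gamma=\hat B^\top\hat B/p,\qquad \hat S=(\hat\Gamma-I)/\rho .$$

The rows of $\hat B$ are $N(0,\Gamma)$, and $\hat S$ is unbiased for $S$.

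### 2.2 Challenges raised by a growing number of mediators

The total effect $\theta+\tau$ is easy to estimate. The debiased inverse variance weighted estimator

$$\hat\theta_{\rm tot}=\frac{e_1^\top\hat B^\top\hat y}{\sqrt{pd}\,\hat S_{11}}$$

does not involve the mediators. The difficulty lies in splitting the total.

Debiased multivariable MR estimates $\theta$ by inverting $\hat S$. But $\|\hat S-S\|$ does not vanish as $d\to\infty$, so unbiasedness of $\hat S$ does not pass to its inverse. Consider instead the whole ridge path

$$\hat\theta(z)=\frac{e_1^\top(\hat S-z)^{-1}\hat B^\top\hat y}{\sqrt{pd}},$$

together with

$$u(z)=\frac1d\operatorname{tr}\hat\Gamma(\hat S-z)^{-1},\qquad \hat w(z)=\frac{z+u(z)}{1-\rho u(z)} .$$

Lemma 2 shows that, for $z$ in the upper half-plane, $\hat\theta(z)$ estimates $\theta(\hat w(z))$, where

$$\theta(w)=e_1^\top(S-w)^{-1}S\gamma,\qquad \theta(0)=\theta .$$

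Debiased multivariable MR sets $z=0$, whereas we need $\hat w(z)=0$. With many mediators, zero can lie outside the limiting range of $\hat w$, and then we must extrapolate.

### 2.3 Proposed method

Suppose that the eigenvalues $s_k$ of $S$ lie in a known interval $J$ and that $\|\gamma\|\le1$. For a signed measure $\nu$ on $J$ put

$$\theta_\nu(w)=\int\frac{s}{s-w}\,d\nu(s).$$

If $v_k$ are the eigenvectors of $S$, then $\theta(\cdot)=\theta_{\nu_0}$ for $\nu_0=\sum_k(e_1^\top v_k)(v_k^\top\gamma)\delta_{s_k}$. This measure has total variation at most one, and $\nu_0(J)=\theta$.

Let $\Delta_d=d^{-1/2}\exp(\sqrt{\log d})$ and $\mathcal Z_d=\{z:|z|\le\log d,\ \operatorname{Im}z\ge1/\log d\}$. Let $\mathcal M$ be the convex set of real signed measures on $J$ that have total variation at most one and satisfy

$$\int_{\mathcal Z_d}\big|\hat\theta(z)-\theta_\nu(\hat w(z))\big|\,dA(z)\le\Delta_d ,$$

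where $dA$ is area. The proposed intervals are

$$\hat C_\theta=\{\nu(J):\nu\in\mathcal M\},\qquad \hat C_\tau=\hat\theta_{\rm tot}-\hat C_\theta+[-\Delta_d,\Delta_d].$$

If $\mathcal M$ is empty, take $\hat C_\theta=\{0\}$. The midpoints serve as point estimators. No instruments are selected, so neither the winner's nor the loser's curse arises.

## 3 Theoretical investigation

### 3.1 Notations and assumptions

**Assumption 3 (Instrument strength and effect size).** We have $K\to\infty$ and $\rho\to\rho_\infty\in[0,\infty)$. The spectrum of $S$ lies in a fixed, known interval $J=[s_-,s_+]$ with $0<s_-<s_+<\infty$. Moreover, $\|\gamma\|\le1$.

When $\rho_\infty>0$, each SNP has effects comparable to their standard errors. When $\rho_\infty=0$, there are many more SNPs than mediators and each SNP is weak. In both cases the familiar standard error for a fixed number of traits with strength $\mu\asymp\sqrt{pK}$ is of order $\sqrt{\mu+p}/\mu\asymp K^{-1/2}$. This is our benchmark rate.

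Let $\mathcal P$ be the set of distributions allowed by Assumptions 1–3. Let $H_S$ be the empirical distribution of the eigenvalues of $S$. Probability measures on $J$ carry the weak topology. For a set $\mathcal H$ of them, $\mathcal P(\mathcal H)$ is the part of $\mathcal P$ with $H_S\in\mathcal H$.

For a probability measure $H$ on $J$, write $t(s)=1+\rho_\infty s$ and define

$$W_H(w)=\int\frac{t(s)^2}{|w-s|^2}\,dH(s),\qquad g(w)=\int\frac{t(s)}{w-s}\,dH(s),\qquad \psi(w)=w+t(w)g(w).$$

Here $W_H\in(0,\infty]$ is defined on all of $\mathbb C$, while $g$ and $\psi$ are defined off $J$. Direct calculation gives

$$\frac{\psi(w)-\psi(w')}{w-w'}=1-\int\frac{t(s)^2\,dH(s)}{(w-s)(w'-s)} .\tag{1}$$

In particular, $\operatorname{Im}\psi(w)=(1-W_H(w))\operatorname{Im}w$, and $\psi'=1-W_H$ on $\mathbb R\setminus J$.

The value $W_H(0)$ has a simple meaning. Let $R_k=\rho s_k/(1+\rho s_k)$ be the reliability of the $k$th genetic principal component, that is, the fraction of the variance of its estimated associations that is signal. If $H_S\to H$, then

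$$W_H(0)=\lim\frac1p\sum_{k=1}^{d}R_k^{-2}.$$

Let $(Z_r)_{r\ge0}$ be planar Brownian motion started at zero, and let $T$ be the first time it hits $J$. Our exponent is the harmonic measure

$$\omega(H)=P\{W_H(Z_r)\le1\text{ for some }r<T\}.$$

**Lemma 1.** *The function $\omega$ is continuous and positive, and $\omega(H)=1$ if and only if $W_H(0)\le1$. The event defining $\omega(H)$ coincides almost surely with*

$$\{W_H(Z_r)<1\text{ and }\operatorname{Im}Z_r\ne0\text{ for some }r<T\}.\tag{2}$$

The next lemma describes what the ridge path estimates. Let $O_H=\{w:\operatorname{Im}w>0,\ W_H(w)<1\}$.

**Lemma 2.** *Let Assumptions 1–3 hold.*

*(i) There is a constant $C$ such that, uniformly over $\mathcal P$ and over $\operatorname{Im}z>0$,*

$$E\big|\hat\theta(z)-\theta(\hat w(z))\big|^2\le \frac Cd\Big(1+|z|+\frac1{\operatorname{Im}z}\Big)^C .$$

*(ii) If $H_S\to H$, then $u(\psi(w))\to-g(w)$ and $\hat w(\psi(w))\to w$ in probability, uniformly on compact subsets of $O_H$.*

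So $\theta(w)$ is known to accuracy $K^{-1/2}$ on $O_H$ and its mirror image, and it is analytic off $J$. The exponent measures how much of this accuracy reaches the origin. All proofs are in the Supplementary Material.

### 3.2 Valid intervals and attainable rates

**Theorem 1.** *Let Assumptions 1–3 hold. Then*

$$\inf_{\mathcal P}P(\theta\in\hat C_\theta,\ \tau\in\hat C_\tau)\to1 .$$

*Along any sequence in $\mathcal P$ with $H_S\to H$, and for any $\epsilon>0$, both intervals have length at most $K^{-\omega(H)/2+\epsilon}$ with probability tending to one.*

Strictly below the threshold, no extrapolation is needed and the factor $K^\epsilon$ disappears.

**Proposition 1.** *Let Assumptions 1–3 hold, with $H_S\to H$ and $W_H(0)<1$. Let $\hat z$ be the unique solution of $z+u(z)=0$ to the left of the spectrum of $\hat S$. Then $\hat\theta(\hat z)-\theta$ and $\hat\theta_{\rm tot}-\hat\theta(\hat z)-\tau$ are $O_p(K^{-1/2})$.*

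This is a $k$-class estimator in the tradition of Nagar (1959). It equals $e_1^\top(\hat B^\top\hat B-kI)^{-1}\hat B^\top\hat y$, where $k$ solves

$$k+\operatorname{tr}\{\hat B^\top\hat B(\hat B^\top\hat B-kI)^{-1}\}=p .$$

Debiased multivariable MR uses $k=p$.

### 3.3 Minimax optimality and the phase transition

The following theorem is the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Let $H$ be any probability measure on $J$, let $\mathcal H$ be any open set containing $H$, and let $\epsilon>0$. Then*

$$\liminf_{K\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P(\mathcal H)}P\big(|\tilde\theta-\theta|>K^{-\omega(H)/2-\epsilon}\big)\ge\frac12 ,$$

*where the infimum is over all, possibly randomized, estimators. The same holds for $\tau$. Both statements remain true if all $\alpha_j$ are known to be zero.*

For either target, let $r_K(\mathcal H)$ be the infimum of the radii $r$ for which some estimator is within $r$ of the target with probability at least $3/4$ throughout $\mathcal P(\mathcal H)$.

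**Corollary 1.** *Let Assumptions 1–3 hold. For every nonempty open $\mathcal H$, and for both the direct and the mediation effect,*

$$\lim_{K\to\infty}\frac{\log r_K(\mathcal H)}{\log K}=-\frac12\inf_{H\in\mathcal H}\omega(H)<0 .$$

*Over the whole model $\mathcal P$, the limit is $-1/2$ if and only if $\rho_\infty+1/s_-\le1$.*

The last condition says that $K/p$ is asymptotically at most the square of the smallest permitted reliability. The limit is negative even when $K>p$. In that case the realized associations do not have full column rank, and identification rests on the random-effects structure of Assumption 2.

**Example.** Suppose that all but a vanishing fraction of the strengths equal $s_-$, so that $H=\delta_{s_-}$. Then $\{W_H>1\}$ is the disc with center $s_-$ and radius $t(s_-)$. If $s_+\ge s_-+t(s_-)$, then $J$ slits this disc along a radius. Mapping the slit disc to a half-disc by a square root gives

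$$\omega(H)=\frac4\pi\arctan\big(W_H(0)^{-1/4}\big)\qquad\text{when }W_H(0)\ge1 .$$

Up to factors $K^{o(1)}$, the rate is $K^{-1/2}$ at $W_H(0)=1$, $K^{-1/3}$ at $W_H(0)=9$, and $K^{-1/4}$ at $W_H(0)=(1+\sqrt2)^4\approx34$.

## 4 Conclusion

Under Assumptions 1–3, one harmonic measure determines the accuracy of MR mediation analysis with many mediators. Comparing $\sum_kR_k^{-2}$ with the number of instruments decides whether the single-mediator exponent survives.

The theory has limits. It determines the exponent, and leaves open the factors of order $K^{o(1)}$ above the threshold. Normal effects exclude the sparse genetic architectures in which trait-specific instrument selection is most useful. The interval needs known bounds on the spectrum and on $\|\gamma\|$. Its tolerance $\Delta_d$ is justified only asymptotically, and we have not studied its finite-sample performance.

# Supplementary Material

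Write $\hat B=G\Gamma^{1/2}$, where $G$ has independent standard normal entries. Normal conditioning gives

$$\hat y=\rho\,\hat B\,\Gamma^{-1}S\gamma+e .\tag{3}$$

Here $e$ is independent of $\hat B$. Its entries are independent and centered, with variances $1+\operatorname{Var}\alpha_j+\rho\gamma^\top S\Gamma^{-1}\gamma\le3$. They are normal if the $\alpha_j$ vanish.

The numerator $e_1^\top\hat B^\top\hat y/\sqrt{pd}$ and the denominator $\hat S_{11}$ of $\hat\theta_{\rm tot}$ have means $(\theta+\tau)S_{11}$ and $S_{11}\ge s_-$. Both have variance $O(1/d)$. Hence, uniformly over $\mathcal P$,

$$\hat\theta_{\rm tot}-(\theta+\tau)=O_p(d^{-1/2}).\tag{4}$$

## S.1 Proof of Lemma 1

Let $\mathcal E_1$ be the event (2), and let $\mathcal E_2=\{W_H(Z_r)\le1\text{ for some }r\le T\}$. The event defining $\omega(H)$ lies between them. We show that $\mathcal E_2\setminus\mathcal E_1$ is a null event.

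Off $J$, the function $W_H$ is smooth with nonzero gradient. Indeed, it strictly decreases in $|\operatorname{Im}w|$, and its derivative along each real half-line outside $J$ is nonzero. If the path reaches $\{W_H\le1\}$ before $T$, it therefore enters $\{W_H<1\}$ immediately, and visits nonreal points of that set.

Suppose instead that $W_H(Z_T)\le1$. Almost surely $Z_T$ is an interior point of $J$, so $T$ is the right endpoint of an excursion of $\operatorname{Im}Z$. There are countably many such endpoints, and $\operatorname{Re}Z$ is independent of them. Hence $\operatorname{Re}Z_r=Z_T$ at times $r$ arbitrarily close to $T$ from below. At those times $Z_r$ is nonreal and $W_H(Z_r)<W_H(Z_T)\le1$. So $\mathcal E_1$ occurs.

Now let $H_n\to H$. Pointwise convergence of $W_{H_n}$ off $J$ gives $\liminf\omega(H_n)\ge P(\mathcal E_1)$. The map $(H,w)\mapsto W_H(w)$ is jointly lower semicontinuous, being an increasing limit of continuous maps with truncated integrands. Thus, outside $\mathcal E_2$, we have $W_{H_n}>1$ on the compact path $Z_{[0,T]}$ for all large $n$. This gives $\limsup\omega(H_n)\le P(\mathcal E_2)$, and proves continuity.

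Since $W_H$ vanishes at infinity, $\omega(H)>0$. If $W_H(0)\le1$, then $\omega(H)=1$ by taking $r=0$. If $W_H(0)>1$, then $W_H>1$ on an open neighborhood of $[0,s_-]$. With positive probability the path hits $J$ before leaving that neighborhood, so $\omega(H)<1$. ∎

## S.2 Proof of Lemma 2

Let $Q$ denote any bound of the form $C(1+|z|+1/\operatorname{Im}z)^C$. Put $R=(\hat S-z)^{-1}$. Since

$$\hat\Gamma R=\rho I+(1+\rho z)R,$$

the norms $\|R\|$, $\|\hat\Gamma R\|$ and $p^{-1/2}\|\hat BR\|$ are at most $Q$. A perturbation $\dot B$ of $\hat B$ changes $R$ to first order by $-R(\dot B^\top\hat B+\hat B^\top\dot B)R/\sqrt{pd}$. The Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}(x^\top Rx')\le Q/d\quad\text{for fixed unit vectors }x,x',\qquad \operatorname{Var}u\le Q/d^2 .\tag{5}$$

Stein's identity, applied to each row of $\hat B$, gives

$$E[\hat\Gamma R]=\Gamma\,E\big[(1-\rho u)R-R\hat\Gamma R/(p\rho)\big].$$

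This rearranges to

$$I=E[(S-z-u\Gamma)R]-\Gamma E[R\hat\Gamma R]/d .$$

We have $\operatorname{Im}u>0$, and $\|(S-z-v\Gamma)^{-1}\|\le1/\operatorname{Im}z$ whenever $\operatorname{Im}v\ge0$. With $\bar u=Eu$, it follows from (5) that

$$\|E[\hat\Gamma R]-A(\bar u)\|\le Q/d,\qquad A(v)=\rho I+(1+\rho z)(S-z-v\Gamma)^{-1}.\tag{6}$$

The map $A$ is $Q$-Lipschitz on the upper half-plane. For $w=(z+v)/(1-\rho v)$ we have $S-z-v\Gamma=(1-\rho v)(S-w)$. The same identity holds with any scalar $s\in J$ in place of $S$. Hence $w\notin J$, and

$$A(v)=\Gamma(S-w)^{-1}.\tag{7}$$

(i) By (3),

$$\hat\theta(z)=e_1^\top R\hat\Gamma\,\Gamma^{-1}S\gamma+e_1^\top R\hat B^\top e/\sqrt{pd}.$$

The last term has second moment at most $Q/d$. By (5) and (6), replacing $R\hat\Gamma$ by $A(\bar u)$ and then by $A(u)$ changes the first term by at most $Q/\sqrt d$ in $L^2$. By (7), the result is $\theta(\hat w(z))$.

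(ii) Fix $w\in O_H$ and put $z=\psi(w)$. By (1), $\operatorname{Im}z>0$. All moments of

$$\|\hat S\|=\|S+\Gamma^{1/2}(G^\top G-pI)\Gamma^{1/2}/\sqrt{pd}\|$$

are bounded, because the singular values of $G$ lie within $\sqrt d+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Let $\lambda_i$ be the eigenvalues of $\hat S$. Then $\bar u$ is the Stieltjes transform of the positive measure $E\,d^{-1}\sum_i(1+\rho\lambda_i)\delta_{\lambda_i}$. This measure has bounded mass, at least one, and a bounded second moment. So $\bar u$ is bounded, and each limit point $u_*$ has positive imaginary part.

Put $w_*=(z+u_*)/(1-\rho_\infty u_*)$. Taking traces in (6) and (7) gives $u_*=-g(w_*)$. Hence $\operatorname{Im}w_*>0$ and $\psi(w_*)=w_*-t(w_*)u_*=z$. By (1), $W_H(w_*)<1$. The Cauchy–Schwarz inequality then shows that the right side of (1) is nonzero at $(w,w_*)$, which forces $w_*=w$.

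Together with (5), this proves pointwise convergence in probability. The function $u$ is analytic and bounded by $\operatorname{tr}\hat\Gamma/(d\operatorname{Im}z)$, so the convergence is locally uniform. ∎

## S.3 Proof of Theorem 1

By Lemma 2(i), the integral defining $\mathcal M$ has expectation $O(d^{-1/2}\log^Cd)=o(\Delta_d)$ at $\nu=\nu_0$. Markov's inequality and (4) give uniform coverage.

For the length, fix $\epsilon>0$. By (2), there are a compact set $L\subset O_H$ and a number $r_0>0$ with the following property. With probability at least $\omega(H)-\epsilon$, the Brownian path hits $L$ or its mirror image $L^*$ before coming within $r_0$ of $J$. Let $L'\subset O_H$ be a compact neighborhood of $L$.

Take any $\nu,\nu'\in\mathcal M$ and put $D=\theta_\nu-\theta_{\nu'}$. The function $D\circ\hat w$ is analytic in the upper half-plane, and its $L^1(\mathcal Z_d)$ norm is at most $2\Delta_d$. For large $d$, the mean value inequality gives $|D\circ\hat w|\le C\Delta_d$ on $\psi(L')$.

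By Lemma 2(ii) and Rouché's theorem, $\hat w(\psi(L'))\supset L$ with probability tending to one. This event does not depend on $\nu,\nu'$. On it, $|D|\le C\Delta_d$ on $L$, and on $L^*$ by symmetry.

The function $\log|D|$ is subharmonic off $J$, and $|D(w)|\le2s_+/\operatorname{dist}(w,J)$. Stop the Brownian path when it hits $L\cup L^*$ or comes within $r_0$ of $J$. This gives

$$\log|D(0)|\le(\omega(H)-\epsilon)\log(C\Delta_d)+\log^+(2s_+/r_0).$$

Since $D(0)=\nu(J)-\nu'(J)$, both length bounds follow. ∎

## S.4 Extreme eigenvalues and proof of Proposition 1

When $d>p$, the matrix $\hat S$ has $d-p$ eigenvalues equal to $-1/\rho$. We call these trivial.

**Lemma 3.** *Let Assumptions 1–3 hold, let $H_S\to H$, and let $w$ be real.*

*(a) If $w>s_+$, then $\lambda_{\max}(\hat S)\le\psi(w)+o_p(1)$.*

*(b) Suppose that $w<s_-$ and that either $W_H(w)=1$, or $w\ge0$ and $W_H(w)<1$. Then all nontrivial eigenvalues of $\hat S$ are at least $\psi(w)-o_p(1)$.*

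*Proof.* Let $\xi_0\in\mathbb R$, $\xi_1\in\mathbb R^p$ and $\xi_2\in\mathbb R^d$ be independent standard normal. For unit vectors $a\in\mathbb R^p$ and $v\in\mathbb R^d$, put $x=\|\Gamma^{1/2}v\|$. Compare the processes

$$a^\top\hat Bv+x\xi_0\qquad\text{and}\qquad x\,\xi_1^\top a+\xi_2^\top\Gamma^{1/2}v .$$

Their covariances differ by $(1-a^\top a')(xx'-v^\top\Gamma v')\ge0$, which vanishes when $a=a'$ or $v=v'$. The Slepian and Gordon (1985) inequalities then give the following stochastic orderings, up to additive $O_p(1)$ terms:

$$\max_v\|\hat Bv\|\le\max_v\{x\|\xi_1\|+\xi_2^\top\Gamma^{1/2}v\},$$

$$\min_v\|\hat Bv\|\ge\min_v\{x\|\xi_1\|+\xi_2^\top\Gamma^{1/2}v\},$$

$$\min_a\|\hat B^\top a\|\ge\max_v\{\xi_2^\top\Gamma^{1/2}v-x\|\xi_1\|\}.$$

An $O_p(1)$ change in a singular value of $\hat B$ changes the corresponding eigenvalue of $\hat S$ by $O_p(d^{-1/2})$.

Put $\ell=1+\rho w$ and $q=\xi_2^\top\Gamma(\ell-\Gamma)^{-1}\xi_2$. By Cauchy–Schwarz, $(\xi_2^\top\Gamma^{1/2}v)^2\le q(\ell-x^2)$. Also $q=p\rho\{g(w)+o_p(1)\}$, so

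$$\ell(\|\xi_1\|^2+q)=p\{1+\rho\psi(w)+o_p(\rho)\}.\tag{8}$$

In case (a), a second use of Cauchy–Schwarz bounds the first maximum by the square root of (8).

In case (b) with $\rho_\infty<1$, the limit of $\ell$ is positive. This is clear if $\rho_\infty=0$ or $w\ge0$. Otherwise it follows from $W_H(-1/\rho_\infty)=\rho_\infty^2$ and the monotonicity of $W_H$ on $(-\infty,s_-)$. Since $|g(w)|^2\le W_H(w)\le1$, we have $|q|<\|\xi_1\|^2$ with probability tending to one. Then

$$x\|\xi_1\|-\{|q|(x^2-\ell)\}^{1/2}\ge\{\ell(\|\xi_1\|^2-|q|)\}^{1/2},$$

and (8) applies again.

In case (b) with $\rho_\infty\ge1$, only $W_H(w)=1$ is possible, since $W_H(0)>\rho_\infty^2$. If $\rho_\infty=1$, then $w=\psi(w)=-1$, and the claim follows from $\hat S\succeq-I/\rho$.

If $\rho_\infty>1$, then $\ell$ has a negative limit. Put $A_i=p^{-1}\operatorname{tr}\Gamma^i(\Gamma-\ell)^{-2}$, so that $A_2\to W_H(w)=1$. In the third ordering, take $v$ proportional to $(\Gamma-\ell)^{-1}\Gamma^{1/2}\xi_2$. The resulting value is $\sqrt p\,\{|\ell|A_1^{1/2}+o_p(1)\}$. This suffices, because $1+\rho\psi(w)=\ell(1-A_2+\ell A_1)+o(1)=\ell^2A_1+o(1)$. ∎

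**Proof of Proposition 1.** Here $\rho_\infty<1$, so $\hat\Gamma$ is positive definite for large $d$. To the left of the spectrum, $z+u(z)$ increases from $-\infty$ to $\infty$. So $\hat z$ is well defined.

Put $z_0=\psi(0)=g(0)$. Since $\psi'(0)>0$, Lemma 3(b) with a small $w>0$ shows that the spectrum of $\hat S$ stays a fixed distance to the right of $z_0$, with probability tending to one. On that event $u$ is analytic and bounded near $z_0$.

By Lemma 2(ii) and Vitali's theorem, $u\to-g\circ\psi^{-1}$ in probability, uniformly on a small disc $|z-z_0|\le r$. Here $\psi^{-1}$ is the local inverse at zero. Since $1+\rho_\infty g(0)>0$, we also have $\hat w\to\psi^{-1}$ there if $r$ is small. Hence $\hat z\to z_0$ and $\hat w(\hat z)=0$. Moreover, $\mathsf e(z)=\hat\theta(z)-\theta(\hat w(z))$ is analytic on the disc with probability tending to one.

On the boundary circle, $|(z-z_0)^2-r^2|=2r|\operatorname{Im}z|$. For a large fixed integer $N$, Lemma 2(i) and conjugate symmetry show that $\mathsf e(z)\{(z-z_0)^2-r^2\}^N$ has $L^1$ norm $O_p(d^{-1/2})$ on this circle. Cauchy's formula gives $\mathsf e(\hat z)=O_p(d^{-1/2})$. The claim for $\tau$ follows from (4). ∎

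## S.5 Proof of Theorem 2

Set all $\alpha_j=0$.

**The case $\omega(H)=1$.** Choose a block diagonal $S$ with $H_S\to H$, whose leading $2\times2$ block has eigenvalues $s_\pm$ and eigenvectors $(1,\pm1)/\sqrt2$. The first coordinate of $\tau_X$ is then a nonzero constant. Compare $\gamma=0$ with $\gamma=h(e_1+e_2)$, where $h=d^{-1/2-\epsilon/2}$. Both targets change by an amount of order $h$. By (3), the Kullback–Leibler divergence is $O(p\rho^2h^2)=o(1)$. This proves the claim.

**Reduction when $\omega(H)<1$.** We may assume that $\omega(H)/2+\epsilon<1/2$. Call $H$ *regular* if it is the image of the arcsine law on $[-1,1]$ under a polynomial $\chi$ with $\chi(\pm1)=s_\pm$ and $\chi'>0$ on $[-1,1]$. Approximating quantile functions shows that regular laws are dense. By the continuity of $\omega$, we may assume that $H$ is regular. Its density is then

$$\frac{P(s)}{\pi\sqrt{(s-s_-)(s_+-s)}},$$

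with $P$ positive and analytic near $J$. In particular, $W_H=\infty$ on $J$.

We identify $(\mathbb C\cup\{\infty\})\setminus J$ with the unit disc through

$$w=\frac{s_++s_-}2+\frac{s_+-s_-}4\Big(\zeta+\frac1\zeta\Big),\qquad|\zeta|<1 .$$

Arguments of functions, as in $F(0)$, always refer to $w$.

### Step 1. A function that is small where $W_H\le1$ and large at zero

For $\kappa\ge0$, let $E_\kappa=\{W_H\le1+\kappa\}\cup\{\infty\}$. These are compact subsets of the disc, and they decrease to $E_0$ as $\kappa\downarrow0$. Let $U_\kappa(w)$ be the probability that Brownian motion from $w$ hits $E_\kappa$ before $J$. By compactness of the path, $U_\kappa(0)\downarrow\omega(H)$. Given a small $\epsilon'>0$, fix $\kappa>0$ with $0\notin E_\kappa$ and $U_\kappa(0)\le\omega(H)+\epsilon'$.

We use conformal invariance and the classical representation of hitting probabilities (Port and Stone, 1978). Off $\partial E_\kappa$,

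$$U_\kappa=\int\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|\,d\mu(a)$$

for a finite measure $\mu$ on $\partial E_\kappa$. We may take $\mu$ symmetric under conjugation.

Approximate $\mu$ weakly by symmetric measures $N^{-1}\sum_i\delta_{a_i}$ on $\partial E_\kappa$. The potentials converge uniformly on $E_{\kappa/2}\cup\{0\}$, and $U_\kappa=1$ on $E_{\kappa/2}$. So for some fixed $N$, the finite Blaschke product $F_0$ with zeros $a_i$ is real on the real axis and satisfies

$$|F_0|\le e^{-N(1-\epsilon')}\ \text{ on }E_{\kappa/2},\qquad |F_0(0)|\ge e^{-N(\omega(H)+2\epsilon')}.$$

Put $m=\lceil\log d/\{2N(1-\epsilon')\}\rceil$. Let $F$ be $F_0^m$ times the two real Blaschke factors that vanish at $w=\infty$ and at $w=-1/\rho$. These two factors are bounded away from zero at $w=0$. For small enough $\epsilon'$,

$$|F|\le1,\qquad |F|\le d^{-1/2}\ \text{ on }E_{\kappa/2},\qquad F(-1/\rho)=0,\qquad |F(0)|\gtrsim d^{-\omega(H)/2-\epsilon/2}.\tag{9}$$

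Write $\|\cdot\|_6$ for the $C^6$ norm on the circle $|\zeta|=1$. Then $\|F\|_6\lesssim m^6$.

### Step 2. Cauchy transforms and the zeros of $\psi-\lambda$

From here on, $t$, $g$, $\psi$ and $W_H$ are computed with $\rho$ in place of $\rho_\infty$. The sets $E_\kappa$ stay as defined. All constants are uniform in $d$, because these functions depend continuously on $\rho$, and $\rho\to\rho_\infty$. A subscript $+$ on a function denotes its boundary value on $J$ from above.

Call a function $N$ *admissible* if it is analytic near $|\zeta|\le1$, is real for real $\zeta$, and vanishes at $\zeta=0$. Put $[N]=\operatorname{Im}N_+/\operatorname{Im}g_+$. Cauchy's formula gives

$$N(w)=\int\frac{t(s)[N](s)}{w-s}\,dH(s).\tag{10}$$

Suppose that $N=\sum_jc_j\zeta^j$ and that $s$ corresponds to $\zeta=e^{i\phi}$. Then $[N](s)$ is a constant multiple of $\sum_jc_j\sin(j\phi)\sin\phi/\{t(s)P(s)\}$. Each product of sines is half the difference of two Chebyshev polynomials in $\cos\phi$. It vanishes at the endpoints and has $C^2$ norm $O(j^4)$. Hence

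$$[N](s_\pm)=0,\qquad\|[N]\|_{C^2(J)}\lesssim\|N\|_6 .\tag{11}$$

The function $F$ is admissible. Put $f=[F]$.

Next, expand $tP$ in Chebyshev polynomials; the coefficients decay geometrically. The Cauchy transform of the $j$th polynomial against the arcsine law on $J$ is a fixed multiple of $\zeta^{j+1}/(1-\zeta^2)$. So $(1-\zeta^2)g$ is analytic near the closed disc and nonzero at $\zeta=\pm1$. Also $\operatorname{Im}\psi_+=t\operatorname{Im}g_+\ne0$ in the interior of $J$.

Thus, for every real $\lambda$, the function $\zeta(1-\zeta^2)(\psi-\lambda)$ is analytic near the closed disc and has no zero on the circle or at $\zeta=0$. By the argument principle, the number of zeros of $\psi-\lambda$ in $\mathbb C\setminus J$ does not depend on $\lambda$. For bounded $\lambda$, the zeros stay in a compact subset of $\mathbb C\setminus J$.

By (1), nonreal zeros lie on the compact set $\{W_H=1\}$, so there are none when $\lambda$ is large. On $(s_+,\infty)$, $\psi$ is strictly convex and tends to $+\infty$ at both ends. On $(-\infty,s_-)$, it is strictly concave and tends to $-\infty$ at both ends. Taking $\lambda$ large shows that there are exactly two zeros $w_1,w_2$, counted with multiplicity.

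Let $\lambda_+$ be the minimum of $\psi$ on the right half-line, and $\lambda_-$ its maximum on the left one. Both are attained where $W_H=1$. For $\lambda_-<\lambda<\lambda_+$, the two zeros are complex conjugates. Otherwise they are real and lie on the same side of $J$.

Fix $\kappa'>0$ so small that, for large $d$, both zeros lie in $E_{\kappa/4}$ whenever $\lambda\in[\lambda_--\kappa',\lambda_++\kappa']$. Let $\Lambda$ be this interval, together with the point $-1/\rho$ if $d>p$. In the latter case, for $\lambda=-1/\rho$, one zero is $w=-1/\rho$, where $W_H=\rho^2>1$. By concavity the other has $W_H<1$, and so lies in $E_{\kappa/4}$.

Write $F[w_1,w_2]$ for the divided difference. For each $\lambda\in\Lambda$, (9) gives $|F|\le d^{-1/2}$ at both zeros and on a disc of fixed radius about one of them. Using Cauchy's estimate when the zeros are close, we obtain

$$\sup_{\lambda\in\Lambda}|F[w_1,w_2]|\lesssim d^{-1/2}.\tag{12}$$

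### Step 3. A singular integral equation

Define

$$(\mathcal L_\lambda n)(s)=(s-\lambda)n(s)+\text{p.v.}\!\int\frac{t(s)t(s')\{n(s)+n(s')\}}{s-s'}\,dH(s').$$

If $N$ is admissible and $n=[N]$, then (10) and the Plemelj formula give

$$\mathcal L_\lambda n=(\operatorname{Re}\psi_+-\lambda)n+t\operatorname{Re}N_+=\frac{\operatorname{Im}\{(\psi_+-\lambda)N_+\}}{\operatorname{Im}g_+}.\tag{13}$$

For $\lambda\in\Lambda$, the divided difference

$$g[w_1,w_2]=-\int\frac{t(s)\,dH(s)}{(w_1-s)(w_2-s)}$$

is bounded away from zero, because the denominator is positive and bounded. Put

$$r_\lambda=\frac{F[w_1,w_2]}{g[w_1,w_2]},\qquad r'_\lambda=F(w_1)-r_\lambda g(w_1),\qquad N_\lambda=\frac{F-r_\lambda g-r'_\lambda}{\psi-\lambda}.$$

The two constants are real and bounded, and the numerator vanishes at both zeros of the denominator. Multiply numerator and denominator by $1-\zeta^2$. Step 2 then shows that $N_\lambda$ is admissible, with $\|N_\lambda\|_6\lesssim m^6$. For $n_\lambda=[N_\lambda]$, (11)–(13) yield

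$$\mathcal L_\lambda n_\lambda=f-r_\lambda,\qquad|r_\lambda|\lesssim d^{-1/2},\qquad\|f\|_{C^2}+\|n_\lambda\|_{C^2}\lesssim m^6,\qquad n_\lambda(s_\pm)=0 .$$

We now discretize. For $k=1,\dots,d$, let

$$x_k=\cos\frac{(2k-1)\pi}{2d},\qquad s_k=\chi(x_k),\qquad f_k=f(s_k),\qquad c_{kl}=\frac{t(s_k)t(s_l)}{d\,(s_k-s_l)}\quad(l\ne k).$$

The empirical law of the $s_k$ integrates 1-Lipschitz functions to within $O(1/d)$ of $H$.

With $s=\chi(x)$ and $s'=\chi(x')$, the integrand in $\mathcal L_\lambda n_\lambda$ is

$$\frac{2t(s)^2n_\lambda(s)}{\chi'(x)(x-x')}$$

plus a function whose size and Lipschitz constant in $x'$ are $O(m^6)$. For the singular part, the principal value of $1/(x-x')$ under the arcsine law is zero. The Chebyshev differential equation gives

$$\sum_{l\ne k}\frac1{x_k-x_l}=\frac{x_k}{2(1-x_k^2)},$$

while $|n_\lambda(s_k)|\lesssim m^6(1-x_k^2)$. So the total discretization error is $O(m^6/d)$, and

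$$\sup_{\lambda\in\Lambda}\max_k\Big|f_k-(s_k-\lambda)n_\lambda(s_k)-\sum_{l\ne k}c_{kl}\{n_\lambda(s_k)+n_\lambda(s_l)\}\Big|\lesssim d^{-1/2}.\tag{14}$$

### Step 4. A correlation that cannot be detected

Let $V=(v_1,\dots,v_d)$ be a Haar distributed orthogonal matrix, and put $S=\sum_ks_kv_kv_k^\top$. Given $V$, draw $\hat B$ with independent $N(0,\Gamma)$ rows. Independently of $\hat B$, draw $\eta,\xi\in\mathbb R^d$ with

$$\begin{pmatrix}\eta\\ \xi\end{pmatrix}\sim N\left(0,\begin{pmatrix}I&hf(S)\\ hf(S)&I\end{pmatrix}\right),\qquad|h|\le h_0=m^{-7}.$$

For large $d$, this covariance matrix is at least $I/2$. Let $P_h$ be the law of $(\hat B,\eta,\xi)$, with $V$ integrated out. We claim that

$$\|P_{h_0}-P_{-h_0}\|_{\rm TV}\to0 .\tag{15}$$

Let $\mathcal A$ be the event that the spectrum of $\hat S$ lies in $\Lambda$. It depends only on $\hat B$, and $P(\mathcal A)\to1$ by Lemma 3. So it suffices to consider test functions $\varphi=1_{\mathcal A}\varphi_0(\hat B,\eta,\xi)$, where $\varphi_0$ is smooth, compactly supported and bounded by one.

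We use two facts about a centered normal vector $U$ with covariance $\Sigma\succeq I/2$.

- The derivative of $E\varphi(U)$ with respect to $\Sigma$, in the direction $\dot\Sigma$, is $\frac12E\langle\dot\Sigma,\nabla^2\varphi(U)\rangle$.
- For a fixed tensor $\mathsf T$ of order $i$, integration by parts and the orthogonality of Hermite polynomials give

$$|E\langle\mathsf T,\nabla^i\varphi(U)\rangle|\le2^{i/2}\sqrt{i!}\,\|\mathsf T\|_{\rm HS}\|\varphi\|_\infty .\tag{16}$$

We apply both to $U=(\eta,\xi)$, conditionally on $(V,\hat B)$. Define the $d\times d$ matrix $\Phi$ by $\Phi_{ij}=E_h[\partial_{\eta_i}\partial_{\xi_j}\varphi\mid V,\hat B]$. The first fact gives

$$\frac{\partial}{\partial h}E_h\varphi=E\sum_kf_k\,v_k^\top\Phi v_k .\tag{17}$$

A direct use of (16) would bound (17) only at order $\sqrt d$. We remove this factor by integrating by parts in $V$.

For $k\ne l$, let $\mathcal D_{kl}$ be the derivative along rotations in the plane of $v_k,v_l$, with $\hat B$ held fixed. Thus $\mathcal D_{kl}v_k=v_l$ and $\mathcal D_{kl}v_l=-v_k$. The joint density of $(V,\hat B)$ is proportional to

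$$\exp\Big\{-\frac p2\sum_k\frac{v_k^\top\hat\Gamma v_k}{t(s_k)}\Big\}.$$

Its logarithmic derivative along $\mathcal D_{kl}$ is $v_k^\top\hat Sv_l/c_{kl}$. By invariance of Haar measure, for $\Xi(V,\hat B)$ smooth in $V$,

$$E[(v_k^\top\hat Sv_l)\,\Xi]=-c_{kl}\,E[\mathcal D_{kl}\Xi].$$

On $\mathcal A$, let $\mathsf N_k$ be the symmetric matrix obtained by applying the function $\lambda\mapsto n_\lambda(s_k)$ to $\hat S$. Set $\mathsf N_k=0$ off $\mathcal A$. Then $\mathsf N_k$ is a function of $\hat B$ alone, and $\|\mathsf N_k\|\lesssim m^6$. Take $\Xi=v_l^\top\mathsf N_k\Phi v_k$, for which

$$\mathcal D_{kl}\Xi=-v_k^\top\mathsf N_k\Phi v_k+v_l^\top\mathsf N_k\Phi v_l+v_l^\top\mathsf N_k(\mathcal D_{kl}\Phi)v_k .$$

Put $\hat s_k=v_k^\top\hat Sv_k$. Sum over all $k\ne l$, using $\sum_{l\ne k}(v_k^\top\hat Sv_l)v_l^\top=v_k^\top(\hat S-\hat s_k)$ and $c_{lk}=-c_{kl}$. This gives

$$E\sum_kv_k^\top\Big\{(\hat s_k-\hat S)\mathsf N_k+\sum_{l\ne k}c_{kl}(\mathsf N_k+\mathsf N_l)\Big\}\Phi v_k=E\sum_{k\ne l}c_{kl}\,v_l^\top\mathsf N_k(\mathcal D_{kl}\Phi)v_k .$$

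On $\mathcal A$, (14) shows that the matrix in braces is $f_kI-\mathsf E_k$, where $\mathsf E_k$ is symmetric and $\|\mathsf E_k\|\lesssim d^{-1/2}+m^6|\hat s_k-s_k|$. Off $\mathcal A$ we have $\Phi=0$, and we set $\mathsf E_k=0$. Hence (17) becomes

$$\frac{\partial}{\partial h}E_h\varphi=E\sum_kv_k^\top\mathsf E_k\Phi v_k+E\sum_{k\ne l}c_{kl}\,v_l^\top\mathsf N_k(\mathcal D_{kl}\Phi)v_k .\tag{18}$$

The first term of (18) pairs $\nabla^2\varphi$ with the tensor $\sum_k(\mathsf E_kv_k)\otimes v_k$, whose squared norm is at most $\sum_k\|\mathsf E_k\|^2$. Given $V$, the variable $\hat s_k$ has mean $s_k$ and variance $2t(s_k)^2/d$. By (16), the first term is $O(m^6)$.

For the second term, $\Phi$ depends on $V$ only through $f(S)$, and

$$\mathcal D_{kl}f(S)=(f_k-f_l)(v_kv_l^\top+v_lv_k^\top).$$

Write $\partial^\eta_v$ and $\partial^\xi_v$ for directional derivatives. The first fact gives

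$$v_l^\top\mathsf N_k(\mathcal D_{kl}\Phi)v_k=h(f_k-f_l)\,E_h\Big[\partial^\eta_{\mathsf N_kv_l}\partial^\xi_{v_k}\big(\partial^\eta_{v_k}\partial^\xi_{v_l}+\partial^\eta_{v_l}\partial^\xi_{v_k}\big)\varphi\ \Big|\ V,\hat B\Big].$$

So the second term of (18) pairs $\nabla^4\varphi$ with the sum of two tensors. One of them is

$$h\sum_{k\ne l}c_{kl}(f_k-f_l)\,(\mathsf N_kv_l)\otimes v_k\otimes v_k\otimes v_l ,$$

and the other has the last two factors exchanged. In each, the summands are mutually orthogonal because of those two factors. Since $|c_{kl}(f_k-f_l)|\lesssim m^6/d$, each tensor has norm $O(|h|m^{12})$. By (16), the second term is $O(h_0m^{12})$.

Integrating (18) over $[-h_0,h_0]$ gives

$$|E_{h_0}\varphi-E_{-h_0}\varphi|\lesssim h_0m^6+h_0^2m^{12}\to0,$$

uniformly in $\varphi_0$. This proves (15).

### Step 5. Return to the mediation model

Put $\gamma=h_0S^{-1}\Gamma\xi/\|\xi\|$, so that $\|\gamma\|\le1$ for large $d$. Let $\mathsf O(\eta)$ be a measurable choice of orthogonal matrix with first column $\eta/\|\eta\|$. The parameters $(\mathsf O^\top S\mathsf O,\ \mathsf O^\top\gamma)$ belong to $\mathcal P(\mathcal H)$ for large $d$. The choices $h=\pm h_0$ thus define two priors on $\mathcal P(\mathcal H)$.

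By (3), data from these parameters can be generated as $\hat B\mathsf O(\eta)$ together with

$$\hat y=\rho h_0\hat B\xi/\|\xi\|+\sigma e',\qquad\sigma^2=1+\rho h_0^2\,\frac{\xi^\top S^{-1}\Gamma\xi}{\|\xi\|^2},$$

where $e'\sim N(0,I_p)$ is independent of everything else.

Given $V$, the vector $\xi$ is standard normal. So $\sigma^2$ differs from the constant $\bar\sigma^2=1+\rho h_0^2\operatorname{tr}(S^{-1}\Gamma)/d$ by $O_p(\rho h_0^2d^{-1/2})=o_p(p^{-1/2})$. Replacing $\sigma$ by $\bar\sigma$ therefore changes the law of the data by $o(1)$ in total variation. After this replacement, the data are obtained from $(\hat B,\eta,\xi)$ by the same Markov kernel under both priors. By (15), the two laws of the data are at total variation distance $o(1)$.

The direct effect is

$$\theta=\frac{\eta^\top\gamma}{\|\eta\|}=h_0\,\frac{\eta^\top S^{-1}\Gamma\xi}{\|\eta\|\,\|\xi\|}.$$

Given $V$, the form $d^{-1}\eta^\top S^{-1}\Gamma\xi$ has variance $O(1/d)$. By (10), its mean is

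$$\frac hd\sum_k\frac{t(s_k)f_k}{s_k}=-hF(0)+O(1/d).$$

By (9), $h_0|F(0)|\gg d^{-1/2}$. Hence, under $h=\pm h_0$,

$$\theta=\mp h_0^2F(0)\{1+o_p(1)\},\qquad h_0^2|F(0)|\gg K^{-\omega(H)/2-\epsilon}.$$

An estimator within $K^{-\omega(H)/2-\epsilon}$ of $\theta$ would identify the sign of $h$, except on an event of vanishing probability. Since the two laws of the data merge, its failure probabilities under the two priors sum to at least $1-o(1)$. This proves the claim for $\theta$.

Given an estimator $\tilde\tau$, apply the same argument to $\hat\theta_{\rm tot}-\tilde\tau$. By (4), the additional error is $O_p(d^{-1/2})$, which is negligible compared with $h_0^2|F(0)|$. ∎

## S.6 Proof of Corollary 1

Theorem 2, applied to each $H\in\mathcal H$, gives the lower bound on $r_K(\mathcal H)$.

For the upper bound, take any sequence in $\mathcal P(\mathcal H)$. By compactness, every subsequence has a further subsequence along which $H_S$ converges to some $H$ in the closure of $\mathcal H$. By continuity, $\omega(H)\ge\inf_{\mathcal H}\omega$. Theorem 1 then gives the required bound for the midpoint estimators, uniformly over $\mathcal P(\mathcal H)$.

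The infimum is positive because $\omega$ is continuous and positive on a compact space. Finally, $\sup_HW_H(0)=(\rho_\infty+1/s_-)^2$, so the last statement follows from Lemma 1. ∎
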